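# A Tight Critical-Path Bound for Layered Training-Speed Models in DNN Resource Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** To allocate workers and parameter servers to a deep neural network (DNN) training job, a scheduler must predict the job's iteration time. Yu, Wu, Ji and Liu (INFOCOM 2021) capture the overlap of communication and computation with three DNN-dependent coefficients, which describe one critical path. We determine how far such compact descriptions can be improved. We use their timing model, in which the layers form a chain and only the forward pass scales with the batch size. All bounds are worst-case, and the lower bounds set the fixed overheads to zero.

i) One coefficient triple can guarantee relative error $1/3$ and no less.

ii) For synchronous training with priority-based communication, the maximum of $\Theta(\epsilon^{-3/4})$ linear expressions is necessary and sufficient for error $\epsilon$, however many layers there are. The other three combinations of training mode and overlap mechanism need $\Theta(\epsilon^{-1/2})$.

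iii) In the synchronous priority-based case, a deterministic scheduler that works from precomputed DNN summaries needs $\Omega(\epsilon^{-3/4})$ bits per job to have any positive approximation ratio for general non-increasing utilities, even with speedup $1+\epsilon$. This is tight up to a logarithmic factor.

The upper bounds come with a geometric result: for fixed $d\ge2$, approximating the convex hull of a unit-length curve in $\mathbb R^d$ to Hausdorff error $\epsilon$ takes $\Theta(\epsilon^{-(1-2^{1-d})})$ vertices in the worst case.

## I. Introduction

Distributed DNN training systems hide communication behind computation by transmitting the gradients of some layers while computing others [3], [4]. The speed of a job therefore depends on how its work and its parameters are spread over its layers. Yu et al. [1] brought this effect into cluster scheduling. Their *unified expression* multiplies the forward, backward and communication times by coefficients $\eta_1,\eta_2,\eta_3$. Their SMD algorithm then optimizes the numbers of workers and parameter servers (PSs) with these coefficients held fixed.

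However, the coefficients describe one critical path, and the critical path moves when the allocation changes. Keeping one path per layer is exact, but the description then grows with the network. It is natural to ask how small an accurate description can be. Sampling the layers gives relative error $\epsilon$ with $O(1/\epsilon)$ paths, and so does general polytope approximation in three dimensions. The standard planar example gives a lower bound of $\Omega(\epsilon^{-1/2})$.

We show that, for synchronous priority-based training, neither exponent is correct. Our results hold in the timing model of [1], with zero fixed overhead in the lower bounds:

- We determine the worst-case size of a piecewise-linear convex speed model. One piece achieves error exactly $1/3$. Error $\epsilon$ takes $\Theta(\epsilon^{-3/4})$ pieces for synchronous priority-based training, and $\Theta(\epsilon^{-1/2})$ pieces for wait-free or asynchronous training.

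- We show that changing the form of the model does not avoid these lower bounds, because they also hold for the number of bits in an arbitrary encoding. For synchronous priority-based training, the bit bound extends to deterministic schedulers for the utility maximization problem of [1].

- We prove that greedy selection approximates the upper envelope of affine functions on $[0,1]^D$ with $O(\epsilon^{-(1-2^{-D})})$ pieces whenever their slopes lie on a path of bounded length. The exponent is optimal for every fixed $D$.

Section II discusses earlier work, and Section III sets up the model. Section IV contains the algorithm, the construction and their analysis. Section V gives a small example, and Section VI concludes.

## II. Related Work

Optimus [2] fits training speed as a function of the numbers of workers and PSs without using the layered structure. Wait-free communication was introduced in Poseidon [3], and priority-based communication with slicing in P3 [4]. Our formula for the priority schedule is a special case of the classical formula for preemptive one-machine scheduling with release and delivery times [5].

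Dudley [6] and Bronshteyn and Ivanov [7] showed that a unit-diameter convex body in $\mathbb R^d$ can be approximated with $O(\epsilon^{-(d-1)/2})$ facets or vertices, respectively. Our two-dimensional cases attain this classical rate. Area-sensitive and volume-sensitive refinements [8], [9] help for thin bodies. The hull of a monotone curve can have constant volume, so their worst-case bound in our three-dimensional setting is still $O(1/\epsilon)$. We are not aware of an earlier $o(1/\epsilon)$ bound for general curves of bounded length in dimension $d\ge3$, or of a matching lower bound.

Several of our tools are standard. Greedy refinement of polytopes is studied in [10], and packing arguments with shrunken caps in [11], [12]. The volume inequality in Lemma 4 is a case of the Rogers–Shephard projection–section inequality [13]. Obtaining entropy bounds by independently keeping or removing caps goes back to [6]. The new ingredients are an induction over coordinate projections at different scales along the curve, and a matching construction.

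The closest work is [1], from which we take the model. We depart from it in two ways: 1) we let the critical path depend on the allocation; and 2) we bound the error of the speed model itself, whereas the guarantees in [1] treat that model as exact.

## III. System Model and Problem Formulation

### A. General Problem Formulation

In [1], job $i$ reserves $v^r[i]$ units of resource $r$, whose capacity is $C^r$. Each of its workers uses $O^r[i]$ units, and each of its PSs uses $G^r[i]$ units. Its utility $\mu_i\ge0$ is non-increasing in its completion time $\tau_i$. The scheduler chooses a set $\mathcal A$ of jobs and positive integers $w_i,p_i$ to solve

$$
\max\sum_{i\in\mathcal A}\mu_i(\tau_i(w_i,p_i))\quad\text{s.t.}\quad \sum_{i\in\mathcal A}v^r[i]\le C^r,\qquad O^r[i]w_i+G^r[i]p_i\le v^r[i], \tag{1}
$$

where the constraints hold for all $r$ and all $i\in\mathcal A$.

### B. Training Speed Modeling

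Consider a job with $N$ layers. Layer $j$ has forward propagation (FP) time $f_j\ge0$ per sample, backward propagation (BP) time $b_j\ge0$, and gradient size $g_j\ge0$. The totals are $t_f,t_b,g$. An allocation $(w,p)$ determines an *operating point* $(m,y)$:

- In synchronous training, $m=K/w$ and $y=w/(pB)$.
- In asynchronous training, $m$ is fixed and $y=\alpha w/(pB)$.

Here $K$ is the global batch size, $B$ is the bandwidth, and $\alpha$ is a constant. As in [1], $K/w$ is not rounded. Layer $j$ takes time $mf_j$ for FP, $b_j$ for BP, and $r_j=yg_j$ for a push or a pull. BP runs from layer $N$ down to layer 1, and FP runs in the opposite order.

*1) Wait-free model:* Pushes and pulls use separate links, each in the order $N,\dots,1$. A layer is pushed after its BP and pulled after its push. FP starts after the last pull.

*2) Priority-based model:* The link preemptively pushes the available layer of smallest index. A layer's parameters return a common slicing delay $\varphi$ after its push ends. Its FP waits only for these parameters and for the FP of the previous layer.

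The iteration time is $T(m,y)$ plus a known nonnegative overhead. The overhead is $\beta_1w+\beta_2p$, together with $\varphi$ in the priority-based model. Completing $E$ iterations takes $E$ times the iteration time in synchronous training, and $E/w$ times it in asynchronous training. Write

$$
\bar f_j=\sum_{k\ge j}f_k,\qquad \bar b_j=\sum_{k\ge j}b_k,\qquad \bar g_j=\sum_{k\le j}g_k .
$$

**Lemma 1** (Critical paths). *In the priority-based and wait-free models, respectively,*

$$
T=\max_j\{\bar f_jm+\bar b_j+\bar g_jy\}, \tag{2}
$$

$$
T=\max_j\{t_fm+\bar b_j+(\bar g_j+\max_{l\le j}g_l)y\}. \tag{3}
$$

*Proof.* Layer $j$ becomes available at time $\bar b_j$. Under priorities, layers $1,\dots,j$ are never delayed by other layers. Their pushes all finish at time $\max_{i\le j}(\bar b_i+\bar g_iy)$: each term is a lower bound, and the start of the last busy period gives equality. Hence FP ends at

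$$
\varphi+\max_{i\le j}(\bar b_i+\bar g_iy+\bar f_jm),
$$

where the maximum is now over both indices. For each $i$ the best choice is $j=i$, which gives (2).

In the wait-free model, the push of layer $l$ ends at $\max_{j\ge l}(\bar b_j+\sum_{k=l}^jr_k)$. Adding $\sum_{k\le l}r_k$ and maximizing over $l$ gives the end of the last pull. This gives (3). ∎

We call the $j$-th term of (2) or (3) *path $j$*.

Formula (3) agrees with [1, Lemma 1]. Formula (2) agrees with [1, Lemma 2] once the term $\max_{k<j}e_k$ there is replaced by $e_1$. As printed, that recursion counts the backlog repeatedly. For $b_j=f_j=\varphi=0$ and $r_j=1$ it returns $1+N(N-1)/2$, although the schedule takes time $N$. We analyze the schedule itself.

### C. Generalization of the Unified Expression

The unified expression of [1] replaces $T$ by $\eta_1mt_f+\eta_2t_b+2\eta_3yg$. More generally, a *$k$-piece model* is a maximum of $k$ affine functions of $(m,y)$ with arbitrary real coefficients. A model $h$ is *$\epsilon$-accurate* if $|h-T|\le\epsilon T$ at every allocation. For each training mode and overlap mechanism we study two quantities:

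- $k^*(\epsilon)$ is the least $k$ such that every job has an $\epsilon$-accurate $k$-piece model.
- $s^*(\epsilon)$ is the least $s$ such that the layer structure of every job has an $s$-bit *summary* from which an $\epsilon$-accurate model of any form can be recovered. The encoder and decoder are unrestricted, and both know $t_f,t_b,g$ and all parameters that do not concern the layers.

Adding the known overhead can only reduce the relative error. Thus our upper bounds hold for any overhead.

**Lemma 2** (One piece). *For both mechanisms and both training modes, $k^*(\epsilon)=1$ if and only if $\epsilon\ge1/3$.*

*Proof.* Let $Y$ be the coefficient of $y$ in path $N$, and put $\Sigma=mt_f+t_b+Yy$. No path exceeds $\Sigma$, and paths 1 and $N$ give $T\ge\Sigma/2$. So $2\Sigma/3$ is $1/3$-accurate.

Conversely, take two layers with $f_1=f_2=b_2=g_1=0$ and $b_1=1$. Let $g_2=1$ in the priority-based model and $g_2=1/2$ in the wait-free model. Then $T=\max\{1,y\}$. Choose $B$ so that $y=w/p$, and fix $w$. An accurate one-piece model $h$ is then affine in $y$.

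Letting $p\to\infty$ gives $h(0)\ge1-\epsilon$, and $p=1$ gives $h(w)\ge(1-\epsilon)w$. Hence, at $p=w$,

$$
1+\epsilon\ge h(1)\ge(2-1/w)(1-\epsilon).
$$

If $\epsilon<1/3$, this fails for large $w$. ∎

## IV. Solution Approach

We proceed in three steps. The first two produce a small model, and the third builds DNNs for which no smaller model exists, up to a constant factor.

*Step 1) Reducing to an envelope with a short slope path:* Put $z=(mt_f,t_b,2yg)$. Path $j$ equals $\langle\eta^j,z\rangle$ for a triple $\eta^j\in[0,1]^3$. If a total is zero, we set the corresponding coordinate of every triple to 1. Each coordinate of $\eta^j$ is monotone in $j$. Since $\eta^1_1=\eta^1_2=1$ and $\eta^N_3\ge1/2$,

$$
T\ge\max\{z_1+z_2,z_3/2\}\ge\|z\|_1/3. \tag{4}
$$

By homogeneity, it suffices to approximate $T$ within $\epsilon/3$ on the triangle $\|z\|_1=1$. In the coordinates $(z_1,z_3)$, path $j$ has slope $(\eta^j_1-\eta^j_2,\ \eta^j_3-\eta^j_2)$. These slopes form a polygonal path of $\ell_1$-length at most 4.

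In the wait-free model every path has $\eta_1=1$, so we need only approximate $T-z_1$ on the segment $z_2+z_3=1$. In asynchronous training $z_1$ and $z_2$ are fixed, so the normalized vector again ranges over a segment. Both cases have one variable and a slope path of length at most 2.

*Step 2) Selecting critical paths:* Let $\ell_1,\dots,\ell_N$ be affine functions on a nonempty compact convex set $U\subseteq[0,1]^D$, and let $L=\max_j\ell_j$.

> **Algorithm 1: Greedy selection with tolerance $\epsilon$.**
> 1. Set $S=\emptyset$, with the convention $\max\emptyset=-\infty$.
> 2. For $j=1,\dots,N$: while some $u\in U$ satisfies $\ell_j(u)>\max_{i\in S}\ell_i(u)+\epsilon$, add to $S$ an index attaining $L(u)$.
> 3. Return $h=\max_{i\in S}\ell_i$.

The output satisfies $L-\epsilon\le h\le L$ on $U$. When $U$ is a polytope, the algorithm solves at most $N+|S|$ linear programs in $D+1$ variables.

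*Step 3) Constructing hard DNNs:* We arrange the layers in blocks. The value of $y-m$ determines the critical block, and the value of $m$ distinguishes the layers within it.

Fix an integer $q\ge2$ and put

$$
\rho=\frac1{4q^2},\qquad\Delta=\frac1{4q^4},\qquad W=640q^2 .
$$

For a block $0\le a<q^2$ and a position $0\le c<q$, let $j=1+aq+c$ and

$$
m_j=1+\frac cq,\qquad x_j=1+\frac{a+c/(2q)}{q^2}.
$$

Prescribe the cumulative sums

$$
\bar f_j=20-2x_j+2\rho m_j,\qquad \bar b_j=5-x_j^2-\rho m_j^2,\qquad \bar g_j=2x_j. \tag{5}
$$

Then $\bar f_j>16$, $\bar b_j>0$ and $2\le\bar g_j<4$.

Within a block, each step increases $x_j$ by $1/(2q^3)$ and $\rho m_j$ by $1/(4q^3)$. Between blocks, $x_j$ increases by more than $2\rho$ and $m_j$ decreases. In that case $x_j^2$ increases by more than $4\rho$, while $\rho m_j^2$ decreases by less than $3\rho$. Hence $\bar f_j$ and $\bar b_j$ strictly decrease, and $\bar g_j$ strictly increases.

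In the synchronous priority-based case, let $J$ contain all $q^3$ indices and let $R=[1,2]\times[1,4]$. In the other three cases, let $J$ contain the $q^2$ indices with $c=0$ and let $R=\{1\}\times[1,4]$.

Call $A\subseteq J$ *admissible* if it contains the first and last elements of $J$. Taking successive differences of (5) along $A$ defines a DNN with $|A|$ layers and positive layer data. All these DNNs have the same totals. We write $T_A$ for the function $T$ of this DNN. Set $K=W$ and $B=1$ in synchronous training, and $m=1$ and $B=\alpha$ in asynchronous training. In both modes $y=w/p$.

We measure distances between operating points with the Euclidean norm

$$
\|(m,y)\|^2=(y-m)^2+\rho m^2 .
$$

**Lemma 3** (Hard DNNs). *Work on the $(m,y)$-plane in the synchronous priority-based case, and on the line $m=1$ otherwise. There are points $u_j\in R$ for $j\in J$, and a function $\Psi$ with $\Psi(u)-\|u\|^2$ affine, such that:*

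*(a) $T_A(u)=\Psi(u)-\min_{j\in A}\|u-u_j\|^2$ for every admissible $A$.*

*(b) $\|u_i-u_j\|^2\ge\Delta$ for $i\ne j$.*

*(c) Every $u\in R$ is a convex combination of operating points of allocations with $w,p\le W$. These points lie within $\sqrt\Delta/8$ of $u$ and satisfy $\Psi\le60$. For $u=u_j$, one of them, denoted $\hat u_j$, lies in $R$.*

*Proof.* In the priority-based model, take $u_j=(m_j,x_j+m_j)$ and $\Psi(u)=20m+5+\|u\|^2$. Expanding with (5) gives

$$
\bar f_jm+\bar b_j+\bar g_jy=\Psi(u)-\|u-u_j\|^2 .
$$

In the wait-free model, the first layer has size 2 and every other layer is smaller. So on the line $m=1$, path $j$ equals

$$
t_f+5-\rho-x_j^2+(2x_j+2)y=\Psi(u)-(y-x_j)^2,
$$

where $\Psi(u)=t_f+5-\rho+2y+y^2$ and $t_f=18+2\rho$. Take $u_j=(1,x_j)$. This proves (a).

Indices in different blocks satisfy $(x_i-x_j)^2>4\rho^2=\Delta$. Distinct indices in one block satisfy $\rho(m_i-m_j)^2\ge\Delta$. This proves (b).

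For (c), let $u=(m,y)\in R$. Take $w\in\{\lfloor W/m\rfloor,\lceil W/m\rceil\}$ and then $p\in\{\lfloor w/y\rfloor,\lceil w/y\rceil\}$. The resulting points $(W/w,w/p)$ have $u$ in their convex hull. Since $W/2\le w\le W$ and $W/8\le p\le W$, their coordinates differ from those of $u$ by at most $4/W$ and $32/W$. Their distance from $u$ is therefore at most $37/W<\sqrt\Delta/8$.

At these points $1\le m\le2$ and $1\le y\le4.1$, so $\Psi\le60$. Finally, the second coordinate of $u_j$ is below $4-1/q$. Rounding both $w$ and $p$ down therefore gives a point of $R$. ∎

### A. Performance Analysis

We first bound the output size of Algorithm 1. Each selected function is nearly maximal on a convex cell. If many selected functions have close slopes, the projections of their cells must overlap, and an overlap forces one cell to be wide in a new direction. We use this once for each dimension.

**Lemma 4** (Selection bound). *Suppose the slopes of $\ell_1,\dots,\ell_N$ form a polygonal path of $\ell_1$-length at most $\Lambda$, and let $0<\epsilon\le\Lambda$. Then Algorithm 1 selects at most*

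$$
2\cdot3^D\,(12D\Lambda/\epsilon)^{1-2^{-D}}
$$

*functions.*

*Proof.* Scale so that $\Lambda=1$, and put $\delta=\epsilon/3$. Number the selected functions in order of selection, and let $u_j$ be the point at which $\ell_j$ was selected. The gap $\gamma_j=L-\ell_j$ is convex and nonnegative. Moreover, $\gamma_j(u_j)=0$, and $\gamma_i(u_j)>3\delta$ for $i<j$. Define

$$
P_j=\{u\in U:\gamma_j(u)\le\delta\},\qquad Q_j=\tfrac12(u_j+P_j).
$$

Both sets are compact and convex, and $\gamma_j\le\delta/2$ on $Q_j$.

*1) Two cells.* Let $i<j$, $\xi\in Q_i$ and $\xi'\in Q_j$. We claim that $\xi\ne\xi'$. We also claim that, if the slopes of $\ell_i$ and $\ell_j$ are within $\ell_1$-distance $\lambda$, then $P_i$ contains a segment parallel to $\xi'-\xi$ of $\ell_\infty$-length at least $\delta/(4\lambda)$.

The affine function $\psi=\ell_j-\ell_i=\gamma_i-\gamma_j$ exceeds $3\delta$ at $u_j$ and is at least $-\delta$ on $P_j$. So $\psi(\xi')>\delta$. Also, $\psi(\xi)\le\gamma_i(\xi)\le\delta/2$. Hence

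$$
\omega:=\psi(\xi')-\psi(\xi)>\delta/2,
$$

and in particular $\xi\ne\xi'$.

Next, $\gamma_i(\xi')=\gamma_j(\xi')+\psi(\xi)+\omega\le\delta+\omega$. For $\theta=\delta/(4\omega)<1/2$, convexity gives

$$
\gamma_i(\xi+\theta(\xi'-\xi))\le(1-\theta)\delta/2+\theta(\delta+\omega)\le\delta .
$$

Thus the segment from $\xi$ to $\xi+\theta(\xi'-\xi)$ lies in $P_i$. Since $\omega\le\lambda\|\xi'-\xi\|_\infty$, it has the claimed length.

*2) A volume inequality.* Suppose a compact convex set in $\mathbb R^{k+1}$ projects onto a set of volume $V$ in the first $k$ coordinates. Suppose it also contains a segment of length $H$ parallel to the last axis. Then its volume is at least $HV/(k+1)$.

Indeed, the fiber length is concave on the projection. For each $\theta\in[0,1]$ it is therefore at least $\theta H$ on a homothetic copy of volume $(1-\theta)^kV$, and we integrate over $\theta$. For $k=0$ we use the convention $V=1$.

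*3) Counting.* Put $\kappa=\delta/(4D)<1$, and define

$$
V_k=\kappa^{(2^k-1)/2^D},\qquad \lambda_k=\kappa^{1-2^k/2^D}.
$$

Then $V_0=1$, and for $0\le k<D$,

$$
\lambda_k\le1,\qquad V_{k+1}=\kappa V_k/\lambda_k,\qquad \lambda_kV_k=V_D. \tag{6}
$$

Let $\pi_I$ be the projection onto a set $I$ of coordinates. Call $j$ *$k$-wide* if $\mathrm{vol}_k(\pi_IP_j)\ge V_k$ for some $I$ of size $k$. Every selected index is 0-wide.

Fix $k<D$. By cutting the original slope path, partition the selected indices into at most $2/\lambda_k$ groups, each with slope diameter at most $\lambda_k$. Fix a group and a set $I$ of size $k$. Consider the indices $j$ in this group that satisfy $\mathrm{vol}_k(\pi_IP_j)\ge V_k$ but are not $(k+1)$-wide.

Their sets $\pi_IQ_j$ are pairwise disjoint. Otherwise there are such indices $i<j$ and points $\xi\in Q_i$, $\xi'\in Q_j$ that agree on $I$. Since $\xi\ne\xi'$, a coordinate $l$ attaining $\|\xi'-\xi\|_\infty$ lies outside $I$. By part 1, $\pi_{I\cup\{l\}}P_i$ contains a segment parallel to axis $l$ of length at least $\delta/(4\lambda_k)$. By part 2 and (6), its volume is at least

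$$
\frac{\delta V_k}{4(k+1)\lambda_k}\ge V_{k+1}.
$$

This makes $i$ a $(k+1)$-wide index, a contradiction.

These disjoint sets lie in $[0,1]^k$ and have volume at least $2^{-k}V_k$ each, so there are at most $2^k/V_k$ of them. Now sum over the groups and the sets $I$, and use (6). At most $2\binom Dk2^k/V_D$ indices are $k$-wide but not $(k+1)$-wide.

Finally, the sets $Q_j$ are pairwise disjoint by part 1, so at most $2^D/V_D$ indices are $D$-wide. Every index is in one of the classes counted. The total is at most $2\cdot3^D/V_D$, which is the stated bound. ∎

The exponent in Lemma 4 is optimal in every dimension. We state this in geometric form.

**Theorem 5** (Convex hulls of curves). *Fix $d\ge2$ and let $\epsilon$ be sufficiently small. The convex hull of any curve of length at most 1 in $\mathbb R^d$ is within Hausdorff distance $\epsilon$ of the hull of $O(\epsilon^{-(1-2^{1-d})})$ points of the curve. For each such $\epsilon$, there is a curve of length at most 1 for which every polytope within distance $\epsilon$ of its hull has $\Omega(\epsilon^{-(1-2^{1-d})})$ vertices.*

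*Proof.* Put $D=d-1$. The Hausdorff distance between compact convex sets is the largest difference of their support functions on unit vectors.

For the upper bound, sample the curve at arc-length spacing $\epsilon/2$. Every direction has a representative of Euclidean norm at least 1 on one of the $2d$ facets of $[-1,1]^d$. Parametrize a facet by $[0,1]^D$. The inner products with the samples are then affine functions whose slope path has $\ell_1$-length at most $2\sqrt d$. Apply Lemma 4 with tolerance $\epsilon/2$ on each facet, and take the union of the selected points.

For the lower bound, take an integer $q\ge2$. For $l=1,\dots,D$ put

$$
n_l=q^{2^{D-l}},\qquad\rho_l=\prod_{i<l}n_i^{-1}.
$$

Then $\rho_l/n_l^2=\Delta_0:=q^{-2^D}$ for every $l$. Let $\Phi(u)=\sum_l\rho_lu_l^2$. Consider the grid of $q^{2^D-1}$ points with $u_l\in\{0,1/n_l,\dots,1-1/n_l\}$. Distinct grid points satisfy $\Phi(u-u')\ge\Delta_0$.

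Join the points $(\nabla\Phi(u),-\Phi(u))\in\mathbb R^d$ in lexicographic order of $u$. Coordinate $u_l$ makes $1/\rho_l$ sweeps, so both $\rho_lu_l$ and $\rho_lu_l^2$ have total variation at most 2. The curve therefore has length at most $6D$. Its support function at $(u,1)$ is the maximum of the tangent planes of $\Phi$ at the grid points. This function is at most $\Phi$, with equality on the grid.

A polytope with $k$ vertices at Hausdorff distance less than $\Delta_0/(8\sqrt d)$ gives a maximum $h$ of $k$ affine functions with error less than $\Delta_0/8$ on $[0,1]^D$. Suppose one of these affine functions attains $h$ at two grid points, and let $u$ be their midpoint. Then

$$
\Phi(u)+\Delta_0/8>h(u)>\Phi(u)+\Delta_0/4-\Delta_0/8,
$$

which is impossible. Hence $k\ge q^{2^D-1}$. Rescale the curve by $1/(6D)$, and take the largest $q$ with $\epsilon<\Delta_0/(48D\sqrt d)$. ∎

We can now determine the size of an accurate speed model.

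**Theorem 6** (Size of speed models). *In the timing model of Section III, let $\nu=3/4$ for synchronous priority-based training and $\nu=1/2$ in the other three cases. As $\epsilon\to0$,*

$$
k^*(\epsilon)=\Theta(\epsilon^{-\nu}),\qquad \Omega(\epsilon^{-\nu})\le s^*(\epsilon)\le O(\epsilon^{-\nu}\log(1/\epsilon)).
$$

*The upper bounds are attained by models with $(1-\epsilon)T\le h\le T$. The lower bounds hold even if accuracy is required only for $w,p=O(\epsilon^{-1/2})$.*

*Proof.* For the upper bound on $k^*$, combine Step 1 with Lemma 4, using $D=2$ or $D=1$. For $s^*$, first obtain relative error $\epsilon/2$. Then round each coordinate of each selected triple down to a multiple of $\epsilon/6$. By (4), rounding loses at most another $\epsilon T/2$.

For the lower bounds, use Step 3 with $q=\lfloor(4800\epsilon)^{-1/4}\rfloor$. Then $n:=|J|=\Theta(\epsilon^{-\nu})$, $W=O(\epsilon^{-1/2})$ and $60\epsilon\le\Delta/20$. Since $T_A\le\Psi$, an $\epsilon$-accurate model errs by at most $\Delta/20$ at every operating point in Lemma 3(c). The same lemma gives

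$$
\begin{aligned}
T_A(\hat u_j)&\ge\Psi(\hat u_j)-\Delta/64 &&\text{if } j\in A,\\
T_A(\hat u_j)&\le\Psi(\hat u_j)-49\Delta/64 &&\text{if } j\notin A.
\end{aligned} \tag{7}
$$

The gap $3\Delta/4$ exceeds twice the permitted error. So the $2^{n-2}$ admissible sets need distinct summaries, and $s^*(\epsilon)\ge n-2$.

Now let $h$ be an accurate $k$-piece model for $T_J$, with $k<n$. One piece attains $h$ at two distinct points $\hat u_i,\hat u_j$. Their midpoint $u$ lies in $R$, and their distance is at least $3\sqrt\Delta/4$. By (7) and the parallelogram identity,

$$
h(u)\ge\frac{h(\hat u_i)+h(\hat u_j)}2\ge\Psi(u)+\frac{9\Delta}{64}-\frac\Delta{64}-\frac\Delta{20}.
$$

On the other hand, write $u=\sum_l\theta_l\xi_l$ as in Lemma 3(c). Convexity of $h$ gives

$$
h(u)\le\sum_l\theta_l\Psi(\xi_l)+\frac\Delta{20}
=\Psi(u)+\sum_l\theta_l\|\xi_l-u\|^2+\frac\Delta{20}
\le\Psi(u)+\frac\Delta{64}+\frac\Delta{20}.
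$$

Together these inequalities imply $7/64\le1/10$, which is false. Hence $k^*(\epsilon)\ge n$. ∎

Two remarks help interpret Theorem 6.

1) The hard DNN has exactly $n$ layers, so at this accuracy not even one piece can be saved. The constants are not optimized, and the lower bounds are asymptotic statements.

2) The exponent $3/4$ needs three costs that scale independently. If BP time were also proportional to $m$, then $z_1/z_2$ would be fixed and Step 1 would give $O(\epsilon^{-1/2})$ pieces.

A scheduler need not predict iteration times explicitly, so it might seem able to avoid Theorem 6. We show that it cannot. A *summary-based scheduler* encodes each DNN before the resource requirements and utilities are known. It later chooses a feasible solution of (1) from the summaries and all the input other than the layer structure. It has *ratio $c$ with speedup $1+\epsilon$* if its utility, with completion times divided by $1+\epsilon$, is always at least $c$ times the optimum of (1).

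**Theorem 7** (Information needed for scheduling). *Consider synchronous priority-based training with arbitrary non-increasing utilities, and let $\epsilon$ be sufficiently small. Every deterministic summary-based scheduler with any ratio $c>0$ and speedup $1+\epsilon$ needs $\Omega(\epsilon^{-3/4})$ bits per job. This holds with two jobs, two resource types and zero overhead. With unrestricted computation, $O(\epsilon^{-3/4}\log(1/\epsilon))$ bits per job suffice for ratio 1 with speedup $1+\epsilon$.*

*Proof.* Choose $q$ and $n$ as in Theorem 6. With fewer than $n-2$ bits, two admissible sets $A\ne A'$ share a summary. We may assume that some $j$ lies in $A\setminus A'$. Let $(\hat w,\hat p)$ be the allocation with operating point $\hat u_j=(\hat m,\hat y)$.

A worker uses one unit of the first resource, and a PS uses one unit of the second. The capacity vector and both reservations equal $(\hat w,\hat p)$, so at most one job is admitted. Job 2 has a fixed DNN and constant utility 1. Job 1 runs one iteration. Its utility is $M>\max\{1,1/c\}$ if it finishes by

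$$
\tau=\Psi(\hat u_j)-49\Delta/64,
$$

and zero otherwise.

If job 1 has DNN $A'$, it can meet this deadline by (7). The optimum is then $M$.

If job 1 has DNN $A$, every feasible allocation takes time at least

$$
\bar f_jW/w+\bar b_j+\bar g_jw/\hat p .
$$

This expression decreases on $0<w\le\hat w$, because $\bar f_j\hat m>16>\bar g_j\hat y$. Its value at $\hat w$ is

$$
\Psi(\hat u_j)-\|\hat u_j-u_j\|^2\ge\tau+3\Delta/4>(1+\epsilon)\tau .
$$

So job 1 misses its deadline even with the speedup, and the optimum is 1.

The scheduler makes the same decision on both instances. If it admits job 1, it earns zero on the second instance. Otherwise it earns at most $1<cM$ on the first. Either outcome contradicts ratio $c$.

For the upper bound, Theorem 6 with accuracy $\epsilon/2$ gives predicted completion times satisfying $\tau_i/(1+\epsilon)\le\tilde\tau_i\le\tau_i$. Solve (1) exactly with the times $\tilde\tau_i$. By the second inequality, the predicted utility of this solution is at least the true optimum. By the first, its actual utility with the speedup is at least its predicted utility. ∎

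## V. Numerical Example

The following exact calculation shows how a fixed triple can affect a decision. Take a synchronous priority-based job with two layers, $f_1=g_2=1$, and all other layer data zero. Let $K=10^4$ and $B=1$, with no overhead. Allow one PS and up to $10^4$ workers. Then $T=\max\{10^4/w,\ w\}$.

| Speed model | Chosen $w$ | Predicted time | True time |
|---|---|---|---|
| Critical path at $w=1$, held fixed | $10^4$ | $1$ | $10^4$ |
| One-piece model of Lemma 2 | $100$ | $400/3$ | $100$ |
| Both critical paths | $100$ | $100$ | $100$ |

Reading the coefficients at one operating point loses a factor of 100. For a general perfect square $K$ and up to $K$ workers, the loss is $\sqrt K$, so it is unbounded. The model of Lemma 2 finds the right allocation here, but it wrongly reports every deadline in $[100,400/3)$ as infeasible.

## VI. Conclusions

We determined how far the unified speed expression of [1] can be improved within its timing model. One coefficient triple gives worst-case error $1/3$. For synchronous priority-based training, the best worst-case error with $k$ triples is $\Theta(k^{-4/3})$. In the other three cases it is $\Theta(k^{-2})$. The same exponents govern arbitrary encodings up to a logarithmic factor, and the upper bounds follow from a tight approximation bound for convex hulls of curves. It remains open whether that logarithmic factor can be removed, and what the exponent is for DNNs with parallel branches.
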